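# Estimating the error of functional linear prediction: minimax rates under moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional linear prediction model of Shin and Hsing, the optimal predictor may be an unbounded functional of the curve and the errors may be heteroscedastic. We determine how accurately its mean squared error can be estimated when the covariance is unknown. Suppose that the eigenvalues decay at least polynomially, the coefficients of the predictor are $O(j^{-s-1/2})$, and the standardized scores and the response have bounded moments of orders $q>2$ and $r\ge4$, where $\theta=q(1/2-1/r)\ge1$. The minimax absolute error then has exact order $n^{-1/2}+n^{-2s\theta/(\theta+2s)}$. We also find the minimax rate for the partial covariance of two bounded responses with indices $s\le s'$. It is $n^{-1/2}$ if and only if $s'+(1-2/q)s\ge1/2$. Imposing the usual eigenvalue spacing conditions changes these rates by at most a power of $\log n$.

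*Keywords:* Unbounded linear functional; Principal components; Residual variance; Partial covariance; Leverage; Minimax rate

## 1. Introduction

Classical prediction theory [17] produces two objects: the best linear predictor and its mean squared error. The functional data literature has concentrated on the first; see, for example, [1,5]. The second tells us how much of a response a curve can explain, and whether a further variable adds anything to the curve. This paper is about the second.

Let $X$ be a centered second-order process on a bounded interval $\mathcal T$, with continuous covariance and paths in $L^2(\mathcal T)$. Its covariance operator $\mathcal K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenfunctions $\phi_j$. Write $U_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ for the standardized scores. Shin and Hsing [20] say that $(X,Y)$ follows a *linear prediction model* (LPM) if

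$$Y=\eta+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \eta=\sum_{j\ge1}f_jU_j,\qquad \sum_jf_j^2<\infty. \tag{1.1}$$

No slope function need exist, and the variance of $\varepsilon$ may depend on $X$. They studied functional principal component regression (FPCR) under fourth-moment conditions and the bound $|f_j|\le Cj^{-\kappa}$. They also proved the lower bound $n^{-(2\kappa-1)/(2\kappa)}$ for the squared error of learning $\eta$. We put $s=\kappa-1/2$.

Our targets are the prediction error and, for a second response $Y'=\eta'+\varepsilon'$ following an LPM with index $s'\ge s$, the partial covariance:

$$\sigma^2=\mathbb E(\varepsilon^2),\qquad \psi=\mathbb E(\varepsilon\varepsilon').$$

If $\sigma^2>0$, adding $Y$ to $X$ reduces the linear prediction error of $Y'$ by $\psi^2/\sigma^2$. Thus $\psi$ measures the importance of a variable without reference to a slope function.

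Earlier work suggests several thresholds for root-$n$ estimation.

- Arguments that multiply two prediction errors [3,14] require $ss'>1/4$ when they are applied with the rates above.
- For linear functionals of a regression, Hirshberg and Wager [8] impose a Donsker condition on one function only. This corresponds to $s'>1/2$.
- For Hölder regression on a cube, with $s$ and $s'$ the smoothness per dimension, Robins et al. [18,19] identified the threshold $s+s'=1/2$. Newey and Robins [16] and Liu et al. [12] obtained root-$n$ estimators above it for an unknown design density, under conditions that keep all leverages uniformly small.

In high-dimensional regression, the effect of an unknown covariance was studied by Verzelen and Gassiat [22] and Kong and Valiant [10] for $\sigma^2$, and recently by Lu [13] for a coefficient. Their results for unknown covariance concern linear images of independent coordinates, with errors independent of the design.

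These results do not cover (1.1) under moment conditions, and the answer there is different. For bounded responses and scores with $q$ moments, the threshold is

$$s'+(1-2/q)\,s=1/2 .$$

It moves continuously from the Donsker threshold to that of Robins et al. as $q$ increases from $2$ to $\infty$. Below it we find the exact minimax rate. For $\sigma^2$ we also allow unbounded responses. Under the assumptions of [20], with uniform constants, $\sigma^2$ is estimable at rate $n^{-1/2}$ if and only if $\kappa\ge1$. For $\kappa<1$ the rate for this single number is, up to logarithms, the rate in their lower bound for the entire predictor.

Section 2 defines the estimators and Section 3 states the rates. Section 4 discusses the results and their limits. The theorems are proved in Section 5.

## 2. The estimators

We observe $n$ independent copies of $(X,Y)$ or $(X,Y,Y')$, with fully observed curves. Bold letters such as $\mathbf Y,\boldsymbol\eta,\boldsymbol\varepsilon$ denote vectors of sample values, and $|\cdot|$ is the Euclidean norm.

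### 2.1. Weighted residuals

Let $\widehat{\mathcal K}=n^{-1}\sum_iX_i\otimes X_i$, with eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, and let $G=(\langle X_i,X_j\rangle)$ be the Gram matrix. Let $P_m$ be the projection onto the first $\min(m,\operatorname{rank}G)$ eigenvectors of $G$, with ties broken by a fixed measurable rule. This is the hat matrix of FPCR with cutoff $m$. Put

$$R_m=I-P_m,\qquad h_i(m)=(P_m)_{ii},\qquad I_m=\{i:h_i(m)\le1/4\},\qquad N_m=n-\#I_m .$$

Since the leverages $h_i(m)$ sum to at most $m$, we have $N_m\le4m$.

Fix $m$ and write $R=R_m$. Set $d_i=0$ for $i\notin I_m$, and determine the other $d_i$ from

$$\sum_{j\in I_m}R_{ij}^2d_j=1,\qquad i\in I_m. \tag{2.1}$$

Define

$$D=\operatorname{diag}(d_i),\qquad c_i=1-\sum_jR_{ij}^2d_j,\qquad Q_m=RDR+\operatorname{diag}(c_i).$$

Equations of the form (2.1) go back to Hartley, Rao and Kiefer [6]. Cattaneo, Jansson and Newey [2] solve them by diagonal dominance when every leverage is below $1/2$; see also [9]. Here some leverages may equal one.

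**Proposition 2.1.** *The system (2.1) has a unique solution. It satisfies $0\le d_i\le8/3$ and $0\le c_i\le1$, with $c_i=0$ on $I_m$. The matrix $Q_m$ has unit diagonal and $0\preceq Q_m\preceq4I$. The numbers $w_i=\sum_{j\ne i}(Q_m)_{ij}^2$ satisfy $w_i\le8$ and $\sum_iw_i\le16m$.*

**Proof.** As $R$ is a projection, $\sum_{j\ne i}R_{ij}^2=h_i(1-h_i)$. For $i\in I_m$ this is at most $3/16$, while $R_{ii}^2\ge9/16$. So (2.1) is diagonally dominant with margin $3/8$, and it has a unique solution with $\max|d_i|\le8/3$.

For $i\in I_m$ it follows that $R_{ii}^2d_i\ge1-(3/16)(8/3)>0$. For $i\notin I_m$ we get $1\ge c_i\ge1-(1/4)(8/3)>0$. This gives the claims about the diagonal and the spectrum of $Q_m$.

Off the diagonal, $Q_m$ agrees with $RDR-D=-DP_m-P_mDR$. That matrix has rank at most $2m$. Its norm is at most $8/3$, because it is a difference of two positive semidefinite matrices of norm at most $8/3$. The bounds on $w_i$ follow. □

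### 2.2. Prediction error and partial covariance

We estimate $\sigma^2$ by

$$\widehat\sigma_m^2=n^{-1}\mathbf Y^TQ_m\mathbf Y\qquad\text{or}\qquad \widehat\sigma^2=\min\{\widehat\sigma_m^2: m=1,2,4,\dots,\ m\le n\}.$$

The second estimator has no tuning parameter.

For $\psi$, each observation of high leverage receives its own cutoff. Let $M$ be a power of two, and let $D$ and $c_i$ correspond to $m=M$. For $i\notin I_M$, let $m_i<M$ be the largest element of $\{0,1,2,4,\dots\}$ with $h_i(m_i)\le1/4$. Define

$$\widehat\psi_M=\frac1n\sum_{i\in I_M}d_i(R_M\mathbf Y)_i(R_M\mathbf Y')_i+\frac1n\sum_{i\notin I_M}\frac{c_i}{1-h_i(m_i)}\,Y_i\,(R_{m_i}\mathbf Y')_i . \tag{2.2}$$

In the second sum only the smoother response is adjusted. By construction, every product $Y_iY_i'$ has coefficient exactly $1/n$ in (2.2).

### 2.3. Examples

**Example 1.** If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the bound $|f_j|\le Cj^{-s-1/2}$ guarantees a square-integrable slope only when $s>\alpha/2$. All the rates slower than $n^{-1/2}$ below occur for $s<1/2$. They therefore belong to the range that the LPM adds to functional linear regression.

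**Example 2.** Let $X$ be Brownian motion on $[0,1]$ and $\eta=X(1/2)$, the point evaluation that motivates [20]. Then $|f_j|=\{(j-1/2)\pi\}^{-1}$, so $\kappa=1$. This is exactly the critical index under fourth-moment conditions.

## 3. The minimax rates

Fix $\alpha>1$, $2<q<\infty$ and $4\le r\le\infty$ such that

$$\theta:=q\,(1/2-1/r)\ge1 .$$

Write $\|\cdot\|_q$ for the norm in $L^q(\Omega)$. For a constant $L\ge1$, consider the following conditions.

**(B1)** $\lambda_j\le L(i/j)^\alpha\lambda_i$ for all $i\le j$.

**(B2)** $\|U_j\|_q\le L$ for all $j$.

**(B3)** Model (1.1) holds, $\|Y\|_r\le L$, and $|f_j|\le Lj^{-s-1/2}$ for all $j$.

If eigenvalues are tied, the conditions must hold for at least one choice of eigenfunctions. Monotonicity conditions similar to (B1) appear in [7].

Let $\mathcal P(s)$ be the class of laws of $(X,Y)$ satisfying (B1)–(B3). For $0<s\le s'$, let $\mathcal P(s,s')$ be the class of laws of $(X,Y,Y')$ for which, in addition, $Y'$ satisfies (B3) with index $s'$. Denote by $\mathcal P^\circ(s)$ and $\mathcal P^\circ(s,s')$ the subclasses in which (B1) is strengthened to

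$$L^{-1/2}j^{-\alpha}\le\lambda_j\le L^{1/2}j^{-\alpha},\qquad \lambda_j-\lambda_{j+1}\ge L^{-1}j^{-\alpha-1}. \tag{3.1}$$

For $q=r=4$, the class $\mathcal P^\circ(\kappa-1/2)$ is the one described by assumptions (A1)–(A3) of [20], with uniform constants. Their condition $\mathbb E\|X\|^4<\infty$ follows from (B2) and Minkowski's inequality.

Define

$$\rho(s,s')=\frac{\theta(s+s')}{\theta+2s},\qquad \delta_n(s,s')=n^{-\min\{\rho(s,s'),\,1/2\}} .$$

Then $\rho\ge1/2$ if and only if $s'+(1-1/\theta)s\ge1/2$. Let $\bar s=\min(s,1/2)$, and let $M$ be the largest power of two not exceeding $n^{\theta/(\theta+2\bar s)}$. Constants $C$ depend only on $\alpha,q,r,s,s',L$.

**Theorem 3.1.** *For every $s>0$,*

$$\sup_{\mathcal P(s)}\mathbb E|\widehat\sigma_M^2-\sigma^2|\le C\delta_n(s,s).$$

*If $r>4$, the tuning-free estimator $\widehat\sigma^2$ satisfies the same bound. If $r=4$, it satisfies the bound with an additional term $Cn^{-1/2}\log n$.*

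**Theorem 3.2.** *Let $r=\infty$, so that $\theta=q/2$, and let $0<s\le s'$. Then*

$$\sup_{\mathcal P(s,s')}\mathbb E|\widehat\psi_M-\psi|\le C\delta_n(s,s').$$

*If moreover $s'+(1-2/q)s>1/2$, then*

$$\sup_{\mathcal P(s,s')}\mathbb E\Big|\widehat\psi_M-\frac1n\sum_{i=1}^n\varepsilon_i\varepsilon_i'\Big|=o(n^{-1/2}),$$

*and hence $\sqrt n(\widehat\psi_M-\psi)$ converges in distribution to $N(0,\operatorname{var}(\varepsilon\varepsilon'))$ under each law in the class.*

In the next result the infima are over all estimators.

**Theorem 3.3.** *Let $0<s\le s'$ and $4\le r\le\infty$, and let $L$ exceed a constant depending on $\alpha,q,r,s,s'$. For all large $n$,*

$$\inf_{\widetilde\psi}\sup_{\mathcal P(s,s')}\mathbb E|\widetilde\psi-\psi|\ge C^{-1}\delta_n(s,s'), \tag{3.2}$$

$$\inf_{\widetilde\psi}\sup_{\mathcal P^\circ(s,s')}\mathbb E|\widetilde\psi-\psi|\ge C^{-1}\max\{n^{-1/2},\ n^{-\rho(s,s')}(\log n)^{-59}\}. \tag{3.3}$$

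*With $s'=s$, the same bounds hold for estimating $\sigma^2$ over $\mathcal P(s)$ and $\mathcal P^\circ(s)$, respectively.*

The power of the logarithm has not been optimized. Taking $q=r=4$ gives $\theta=1$ and the following consequence.

**Corollary 3.4.** *Under (A1)–(A3) of [20], with uniform and sufficiently large constants, the minimax absolute error for $\sigma^2$ has order $n^{-1/2}$ if $\kappa\ge1$. If $1/2<\kappa<1$, it has order $n^{-(2\kappa-1)/(2\kappa)}$ up to a power of $\log n$.*

**Remarks.** (i) *The unknown eigenfunctions matter.* Suppose that $\mathcal K$ and its eigenfunctions are known and the responses are bounded. Consider the standard second-order estimator

$$\frac1n\sum_iY_iY_i'-\frac1{n(n-1)}\sum_{i\ne l}Y_iY_l'\sum_{j\le n}U_{ij}U_{lj}.$$

Its bias is $O(n^{-s-s'})$. The kernel of the double sum has second moment $O(n)$ and its first-order projections have bounded variance, so the variance is $O(n^{-1})$. Root-$n$ estimation is therefore possible whenever $s+s'\ge1/2$, for every $q$. In contrast, all the laws used to prove (3.3) for a given $n$ have the same eigenvalues, so knowing the eigenvalues alone does not help.

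(ii) *Heteroscedasticity matters.* If $\mathbb E(\varepsilon^2\mid X)$ is constant, as in every Gaussian LPM, then $\mathbf Y^TR_m\mathbf Y/\operatorname{tr}R_m$ with $m=\lfloor n/2\rfloor$ has error $O(n^{-1/2}+n^{-2s})$; see Section 5.1. In that case $\kappa\ge3/4$ suffices for the rate $n^{-1/2}$.

## 4. Conclusions and discussion

(i) The difficulty of estimating the prediction error is governed by curves of high leverage. With $m$ components, their expected proportion is $O((m/n)^{q/2})$, and they carry signal variance $O((m/n)^\theta)$. The lower bounds show that on such curves signal can be indistinguishable from noise. The rate balances this term against the truncation error $m^{-2s}$.

(ii) For the partial covariance of bounded responses, regularity of the rougher response can replace regularity of the smoother one, but only with weight $1-2/q$. The threshold $s+s'=1/2$ does not extend to unknown designs under any fixed finite moment condition on the scores.

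(iii) The estimators use only the residuals and hat matrices of FPCR. Their analysis needs no spacing between eigenvalues.

(iv) Three limitations remain. The proof of the exact lower bound (3.2) uses tied eigenvalues and a large spectral gap, and under (3.1) we do not determine the logarithmic factor. For unbounded responses with $s\ne s'$, we prove the lower bound for $\psi$ but no matching upper bound. Finally, the cutoff in Theorem 3.2 depends on $s$ and $q$.

## 5. Proofs

Given the curves, the error pairs $(\varepsilon_i,\varepsilon_i')$ are independent and centered, and all matrices of Section 2 are fixed. When $s\le1/2$, the choice of $M$ gives

$$(M/n)^\theta\asymp M^{-2s},\qquad M^{-s-s'}\asymp n^{-\rho(s,s')}. \tag{5.1}$$

### 5.1. Proof of Theorem 3.1

Since $\rho(1/2,1/2)\ge1/2$, replacing $s$ by $\bar s$ enlarges the class and changes neither $M$ nor $\delta_n$. So assume $s\le1/2$. Put $v_i=\mathbb E(\varepsilon_i^2\mid X_i)$. Then $\|v_i\|_{r/2}\le L^2$ and $\|\eta\|_r\le L$.

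As $Q_m$ has unit diagonal,

$$n\widehat\sigma_m^2=|\boldsymbol\varepsilon|^2+S_m+2\boldsymbol\varepsilon^TQ_m\boldsymbol\eta+B_m,$$

where $S_m=\sum_{i\ne j}(Q_m)_{ij}\varepsilon_i\varepsilon_j$ and $B_m=\boldsymbol\eta^TQ_m\boldsymbol\eta\ge0$. Let $T_m=(\boldsymbol\varepsilon^TQ_m\boldsymbol\eta)^2/B_m$. If $B_m=0$, then $Q_m\boldsymbol\eta=0$ and we set $T_m=0$. From $2|\boldsymbol\varepsilon^TQ_m\boldsymbol\eta|\le T_m+B_m$ we get

$$-|S_m|-T_m\le n\widehat\sigma_m^2-|\boldsymbol\varepsilon|^2\le|S_m|+T_m+2B_m. \tag{5.2}$$

By Proposition 2.1 and Hölder's inequality,

$$\mathbb ES_m^2=2\,\mathbb E\sum_{i\ne j}(Q_m)_{ij}^2v_iv_j\le2\,\mathbb E\sum_iw_iv_i^2\le Cn(m/n)^{1-4/r}. \tag{5.3}$$

Since $|Q_m\boldsymbol\eta|^2\le4B_m$,

$$\mathbb ET_m\le4\,\mathbb E\max_iv_i\le Cn^{2/r}. \tag{5.4}$$

By Hölder's inequality and Lemmas 5.1 and 5.2 below,

$$\begin{aligned}\mathbb EB_m&\le\tfrac83\,\mathbb E|R_m\boldsymbol\eta|^2+\mathbb E\sum_{i\notin I_m}\eta_i^2\\ &\le Cnm^{-2s}+Cn^{2/r}(\mathbb EN_m)^{1-2/r}\le Cn\{m^{-2s}+(m/n)^\theta\}.\end{aligned} \tag{5.5}$$

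Also $\mathbb E\big||\boldsymbol\varepsilon|^2-n\sigma^2\big|\le C\sqrt n$, because $r\ge4$. Taking $m=M$ and using (5.1) proves the first assertion.

For $\widehat\sigma^2$, use the upper bound in (5.2) at $m=M$ and the lower bound at every dyadic $m\le n$. This gives

$$\big|n\widehat\sigma^2-|\boldsymbol\varepsilon|^2\big|\le2B_M+\sum_m(|S_m|+T_m).$$

By (5.3) and (5.4), the sum has expectation $O(\sqrt n)$ if $r>4$, and $O(\sqrt n\log n)$ if $r=4$. □

For Remark (ii), repeat the argument with $R_m$ in place of $Q_m$, noting that $\operatorname{tr}R_m\ge n/2$. The second term of (5.5) is absent. The diagonal term $\sum_i(R_m)_{ii}(\varepsilon_i^2-\sigma^2)$ is conditionally centered and has variance $O(n)$.

**Lemma 5.1.** *Under (B1) and (B3) with $s\le1/2$, we have $\mathbb E|R_m\boldsymbol\eta|^2\le Cnm^{-2s}$ for $1\le m\le n$.*

**Proof.** Let $l=\lceil m/2\rceil$ and $b=\sum_{j\le l}\lambda_j^{-1/2}f_j\phi_j$. Then $\mathbb E(\eta-\langle b,X\rangle)^2\le Cm^{-2s}$. By (B1) and $2s<\alpha$,

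$$\lambda_l\|b\|^2\le C\sum_{j\le l}(j/l)^\alpha j^{-2s-1}\le Cm^{-2s}.$$

The singular value decomposition gives $|R_m(\langle b,X_i\rangle)_{i\le n}|^2\le n\widehat\lambda_{m+1}\|b\|^2$. By Ky Fan's principle,

$$l\,\widehat\lambda_{m+1}\le\sum_{j\ge l}\widehat\lambda_j\le\sum_{j\ge l}\langle\widehat{\mathcal K}\phi_j,\phi_j\rangle .$$

The right side has mean $\sum_{j\ge l}\lambda_j\le Cl\lambda_l$. So $\mathbb E\widehat\lambda_{m+1}\le C\lambda_l$, and the result follows. □

**Lemma 5.2.** *Under (B1) and (B2), we have $\mathbb EN_m\le Cn(m/n)^{q/2}$ for $1\le m\le n$.*

**Proof.** Put $p=q/2$, $\lambda=\lambda_{2m}/3$, $Z_i=(\mathcal K+\lambda)^{-1/2}X_i$ and $\ell_i=\|Z_i\|^2$. By Minkowski's inequality and (B1),

$$\|\ell_i\|_p\le L^2\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le Cm. \tag{5.6}$$

Consider the invertible operator

$$A=(\mathcal K+\lambda)^{-1/2}(\widehat{\mathcal K}+\lambda)(\mathcal K+\lambda)^{-1/2}=I+\frac1n\sum_i\{Z_i\otimes Z_i-\mathbb E(Z\otimes Z)\}.$$

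Let $\Pi$ be its spectral projection for $[0,1/2)$, and let $\nu$ be the rank of $\Pi$. We first show that

$$N_m\le\#\{i:\ell_i>n/32\}+16\nu. \tag{5.7}$$

If $\nu>m$, this follows from $N_m\le4m$. Suppose $\nu\le m$. The vectors $x\in\operatorname{span}(\phi_1,\dots,\phi_{2m})$ with $\Pi(\mathcal K+\lambda)^{1/2}x=0$ form a space of dimension at least $m$. On this space

$$\langle(\widehat{\mathcal K}+\lambda)x,x\rangle\ge\tfrac12\langle(\mathcal K+\lambda)x,x\rangle\ge2\lambda\|x\|^2 .$$

Hence $\widehat\lambda_m\ge\lambda$, and so $P_m\preceq2G(G+n\lambda)^{-1}$. Taking diagonal entries,

$$h_i(m)\le\frac2n\langle Z_i,A^{-1}Z_i\rangle\le\frac{4\ell_i}n+2g_i,\qquad g_i:=\frac1n\langle Z_i,\Pi A^{-1}Z_i\rangle\ge0 .$$

Since $n^{-1}\sum_iZ_i\otimes Z_i\preceq A$, we have $\sum_ig_i\le\nu$. If $h_i(m)>1/4$, then $\ell_i>n/32$ or $g_i>1/16$. This proves (5.7).

By (5.6), (5.7) and Markov's inequality, it remains to show that $\mathbb E\nu\le Cn^{1-p}\mathbb E\ell^p$. Put

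$$W_i=(Z_i\otimes Z_i)1\{\ell_i\le n\},\qquad \Delta_i=(W_i-\mathbb EW_i)/n,\qquad \Gamma=\mathbb E[(Z\otimes Z)1\{\ell>n\}].$$

Then $A\succeq I+\sum_i\Delta_i-\Gamma$. So $\nu$ is at most the number of eigenvalues of $\sum_i\Delta_i$ below $-1/4$ plus the number of eigenvalues of $\Gamma$ above $1/4$. For a fixed integer $a\ge\max(3,p)$, this gives

$$\nu\le4^{2a}\operatorname{tr}\Big(\sum_i\Delta_i\Big)^{2a}+4\operatorname{tr}\Gamma .$$

Here $\operatorname{tr}\Gamma=\mathbb E[\ell1\{\ell>n\}]\le n^{1-p}\mathbb E\ell^p$.

The matrix Rosenthal inequality [15, Corollary 7.4] states that independent centered symmetric matrices satisfy

$$\mathbb E\operatorname{tr}\Big(\sum_i\Delta_i\Big)^{2a}\le C_a\Big\{\operatorname{tr}\Big(\sum_i\mathbb E\Delta_i^2\Big)^a+\sum_i\mathbb E\operatorname{tr}\Delta_i^{2a}\Big\}.$$

The constant does not depend on the dimension, so the inequality extends to our operators by finite-dimensional compression. The second term in braces is at most

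$$4^an^{1-2a}\mathbb E[\ell^{2a}1\{\ell\le n\}]\le4^an^{1-p}\mathbb E\ell^p .$$

For the first term, $\sum_i\mathbb E\Delta_i^2\preceq V/n$, where $V=\mathbb EW_1^2$. If $e$ is a unit eigenvector of $V$, then $\mathbb E\langle Z,e\rangle^2\le1$, so Jensen's inequality gives

$$\langle Ve,e\rangle^a\le\mathbb E[\ell^a\langle Z,e\rangle^21\{\ell\le n\}].$$

Summing over an eigenbasis yields $\operatorname{tr}(V/n)^a\le n^{-a}\mathbb E[\ell^{a+1}1\{\ell\le n\}]\le n^{1-p}\mathbb E\ell^p$. □

### 5.2. Proof of Theorem 3.2

Here $\theta=q/2>1$. Capping $s$ and $s'$ at $1/2$ changes neither $M$, nor $\delta_n$, nor whether $\rho>1/2$. So assume $s\le s'\le1/2<\theta/2$.

For $m\in\{0,1,2,4,\dots\}$ with $m<M$, let $J_m=\{i\notin I_M:m_i=m\}$ and $m_+=\max(m,1)$. We can write $n\widehat\psi_M=\mathbf Y^TQ\mathbf Y'$ with

$$Q=R_MDR_M+\sum_mD_mR_m,$$

where $D_m$ is diagonal, is supported on $J_m$, and has entries in $[0,4/3]$. We have $\#J_0\le N_1$, and $\#J_m\le N_{2m}$ for $m\ge1$. Lemmas 5.1 and 5.2 therefore give

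$$\mathbb E\,\#J_m\le Cn(m_+/n)^\theta,\qquad \mathbb E|R_m\boldsymbol\eta'|^2\le Cnm_+^{-2s'}. \tag{5.8}$$

Since $Q$ has unit diagonal,

$$n\widehat\psi_M-\sum_i\varepsilon_i\varepsilon_i'=\boldsymbol\eta^TQ\boldsymbol\eta'+\boldsymbol\eta^TQ\boldsymbol\varepsilon'+\boldsymbol\varepsilon^TQ\boldsymbol\eta'+\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j' .$$

We bound the four terms in turn. As $|\eta_i|\le L$, the Cauchy–Schwarz inequality and (5.8) give

$$\mathbb E|\boldsymbol\eta^TQ\boldsymbol\eta'|\le Cn\Big\{M^{-s-s'}+\sum_m(m_+/n)^{\theta/2}m_+^{-s'}\Big\}\le Cn^{1-\rho(s,s')}.$$

In the last step, $s'<\theta/2$ makes the sum $O((M/n)^{\theta/2}M^{-s'})$, and (5.1) applies.

The conditional variances are at most $L^2$. Hence

$$\mathbb E|\boldsymbol\eta^TQ\boldsymbol\varepsilon'|\le L\,\mathbb E|Q^T\boldsymbol\eta|\le C\sqrt n\,\{M^{-s}+(M/n)^{\theta/2}\}=o(\sqrt n).$$

Similarly,

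$$\mathbb E|\boldsymbol\varepsilon^TQ\boldsymbol\eta'|\le L\,\mathbb E|Q\boldsymbol\eta'|\le C\sqrt n\,\Big\{M^{-s'}+\sum_mm_+^{-s'}\mathbb P(J_m\ne\emptyset)^{1/2}\Big\}.$$

For each fixed $m$, (5.8) and $\theta>1$ show that $\mathbb P(J_m\neq\emptyset)\to0$ uniformly over the class. By dominated convergence, this term is also $o(\sqrt n)$.

Finally, $\sum_mD_mR_m$ has at most $4M$ nonzero rows, each of norm at most $4/3$. With Proposition 2.1 this gives $\sum_{i\ne j}Q_{ij}^2\le CM$. The fourth term thus has second moment at most $CM=o(n)$.

All the bounds are uniform over the class, and both assertions follow. □

### 5.3. Proof of Theorem 3.3

For the bound $n^{-1/2}$, let $X$ be Gaussian with $\lambda_j=j^{-\alpha}$. Let $Y=Y'$ be independent of $X$ and symmetric on $\{-1,0,1\}$. The two values $1/2$ and $1/2+n^{-1/2}/4$ of $\psi=\mathbb P(Y\ne0)$ give the bound by the usual two-point argument.

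From now on assume $\rho=\rho(s,s')<1/2$. This forces $s\le s'<1/2$. Let $k$ be the largest power of two not exceeding $n(M/n)^{q/2}$. By (5.1),

$$(k/n)^{1-2/r}\asymp M^{-2s}\gtrsim n^{-\rho}. \tag{5.9}$$

Since $r\ge4$ and $q>2$, it follows that $n^{1-2\rho}\lesssim k\le M$.

We use the method of two fuzzy hypotheses [21, Section 2.7.4]. Suppose that two priors give the class probability $1-o(1)$, and that the two marginal laws of the sample are at total variation distance $o(1)$. Suppose also that, with probability $1-o(1)$, the priors place $\psi$ in two sets at distance $\epsilon$. Then the minimax risk is at least $\epsilon/5$ for large $n$.

In both constructions $Y=Y'$ when $s=s'$, which gives the statements about $\sigma^2$. Euclidean spaces are identified with spans of functions from the cosine basis of $L^2(\mathcal T)$. All covariances below are then continuous.

#### Proof of (3.2)

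We hide the signal in a direction of very small variance; compare the impossibility result for unrestricted covariance in [10]. For a small $\delta>0$, put

$$\lambda_j=\begin{cases}j^{-\alpha},&j\le M,\\(2M)^{-\alpha},&M<j\le2M,\\ \delta(3M)^{-\alpha},&2M<j\le3M,\\ \delta j^{-\alpha},&j>3M.\end{cases}$$

Then (B1) holds with $L=2^\alpha$. Take, independently, an event $E$ of probability $p=k/(2n)$, standard normal variables $g_j$, and fair signs $\zeta,\zeta^*$. Define orthonormal random variables by

$$V_j=p^{-1/2}1_Eg_j\quad(M<j\le M+k),\qquad V_{2M+1}=p^{-1/2}1_E\zeta,\qquad V_j=g_j\ \text{ otherwise}.$$

Let $X=\sum_j\lambda_j^{1/2}V_j\chi_j$. Under both priors, $\chi_{M+1},\dots,\chi_{M+k},\chi_{2M+1}$ form a Haar-distributed orthonormal basis of a fixed copy of $\mathbb R^{k+1}$. The other $\chi_j$ are fixed, orthonormal, and orthogonal to that space.

In each of the two blocks of $M$ tied eigenvalues, obtain the eigenfunctions by applying a normalized Hadamard matrix to the $\chi_j$. Given $1_E$ and $\zeta$, each score is Gaussian with second moment at most $1+1_E\,k/(Mp)$. Hence

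$$\mathbb E|U_j|^q\le C\{1+p(n/M)^{q/2}\}\le C .$$

Under the first prior, set $(Y,Y')=(M^{-s},M^{-s'})\,p^{-1/2}1_E\zeta$. Both responses are multiples of $V_{2M+1}$, so $\psi=0$. The coefficients of $Y$ have modulus $M^{-s-1/2}$ for $2M<j\le3M$ and vanish otherwise, and likewise for $Y'$.

Under the second prior, replace $\zeta$ by $\zeta^*$ in the responses. Then $\eta=\eta'=0$ and $\psi=M^{-s-s'}$. In both cases $\|Y'\|_r\le\|Y\|_r=M^{-s}p^{1/r-1/2}\le C$ by (5.9). None of these constants depends on $L$ or $\delta$, so all the laws lie in $\mathcal P(s,s')$ for large $L$.

Now reveal which observations fall in $E$. Their number $t$ is at most $k$ with probability $1-o(1)$. The components of the curves outside $\mathbb R^{k+1}$ are independent of everything else and have the same law under both priors. By Haar invariance, the law of the components inside $\mathbb R^{k+1}$ is determined by their Gram matrix. That matrix is a fixed multiple of

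$$W+\delta(2/3)^\alpha\boldsymbol\zeta\boldsymbol\zeta^T,$$

where $W$ is a $t\times t$ Wishart matrix with $k$ degrees of freedom, independent of all the signs.

For $t\le k$ the matrix $W$ has a density, and translation is continuous in $L^1$. As $\delta\to0$, the joint law of the Gram matrix and the responses therefore converges in total variation to the same product law under both priors. Choosing $\delta=\delta(n)$ small enough proves (3.2). □

#### Proof of (3.3)

Under (3.1) no direction of arbitrarily small variance is available. We use moment matching instead, in the tradition of [11,23]. Let

$$K=\lceil\log n\rceil,\qquad N=K^{16}M/k,\qquad a_i=i^2\Big/\sum_{j=1}^Kj^2\quad(0\le i\le K).$$

For large $n$ we have $k(K+N)\le n$, and Lemma 5.3 below applies. It provides vectors $x_c=(e_c,y)\in\mathbb R^{K+N}$ and matrices $T_l$ and $\Sigma_l$.

*Step 1: the eigenvalues.* Put $\mu=(K^{23}M)^{-\alpha}/3$. As $\lambda$ runs through the eigenvalues of all the $\Sigma_l$, the numbers $(\mu\lambda)^{-1/\alpha}$ lie in $[K^{23}M,3K^{27}M]$. They are at least $K/(3\alpha)\ge3$ apart. Indeed, the eigenvalues are at least $K^{-22}/M$ apart, and the derivative of the map has modulus at least $K^{23}M/(3\alpha)$.

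In the sequence $1,2,3,\dots$, replace the integer nearest to each of these numbers by the number itself, and call that index *special*. Raise the resulting sequence to the power $-\alpha$ to obtain $(\lambda_j)$. Before this last operation, each term is within $1/2$ of its index and consecutive terms differ by at least $1/2$. So (3.1) holds for large $L$. All special indices are at most $K^{28}M$.

*Step 2: the laws.* Let $H_1,\dots,H_k$ be an orthonormal Hadamard basis of $\mathbb R^k$. Let $\xi$ be a centered Gaussian element whose covariance on $\mathbb R^k\otimes\mathbb R^{K+N}$ is

$$\mu\sum_lH_lH_l^T\otimes(0\oplus T_l).$$

Along further cosine functions, give $\xi$ independent coordinates whose variances are the nonspecial $\lambda_j$.

There are $k$ groups, each consisting of $K$ cells. Group $b$ has three parameters: a permutation $\pi_b$ of $\{1,\dots,K\}$, a label $i_b\in\{0,\dots,K\}$, and a sign $\omega_b$. Cell $(b,c)$ is called *active* if $\pi_b(c)=i_b$.

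An observation falls in cell $(b,c)$ with probability $a_{\pi_b(c)}/n$. In that case

$$X=\xi+\varsigma\sqrt{n\mu}\;e_b\otimes x_c,\qquad (Y,Y')=(A,A')\,\varsigma\zeta,$$

where

$$(A,A')=K^{-28}(n/k)^{1/2}(M^{-s},M^{-s'}).$$

Here $\varsigma$ is an independent fair sign. The sign $\zeta$ equals $\omega_b$ in an active cell and is an independent fair sign in any other cell. With the remaining probability $1-k/n$, we set $X=\xi$ and $Y=Y'=0$.

The element $\xi$ has no component along $e_b\otimes(e_c,0)$. So $\varsigma$ times the indicator of a cell is a linear functional of $X$. Both responses therefore follow an LPM, and

$$\psi=\frac{AA'}n\sum_{b=1}^k(1-a_{i_b}). \tag{5.10}$$

*Step 3: the priors.* Let $\beta_i=2(-1)^{i-1}\binom{2K}{K+i}\big/\binom{2K}K$ for $1\le i\le K$, so that $|\beta_i|\le2$. The central difference of order $2K$ annihilates polynomials of degree below $2K$. Hence

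$$\sum_i\beta_i=1,\qquad \sum_i\beta_i\,i^{2l}=0\quad(1\le l\le K-1).$$

Under the two priors, marked $+$ and $-$, all parameters are independent, and $\pi_b$ and $\omega_b$ are uniform. For $i\ge1$ let

$$\mathbb P_\pm(i_b=i)=\max(\pm\beta_i,0)/(4i^2),$$

and put the remaining mass at $0$. Then

$$\mathbb E_+a_{i_b}-\mathbb E_-a_{i_b}=a_1/4\ge K^{-3}/4,\qquad \mathbb E_+a_{i_b}^l=\mathbb E_-a_{i_b}^l\quad(2\le l\le K). \tag{5.11}$$

By (5.10), the two prior means of $\psi$ differ by at least $K^{-59}M^{-s-s'}/4$. The prior standard deviations are at most $AA'\sqrt k/n$. This is of smaller order, because $k\gtrsim n^{1-2\rho}$.

*Step 4: membership in the class.* Consider the orthogonal map that sends each $e_b\otimes(e_c,0)$ to $e_b\otimes(e_{\pi_b(c)},0)$ and fixes the orthogonal complement of these vectors. It fixes $\xi$. It transforms the covariance of $X$ on $\mathbb R^k\otimes\mathbb R^{K+N}$ into $\mu\sum_lH_lH_l^T\otimes\Sigma_l$.

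So the eigenvalues are those of Step 1. After the transformation, the special eigenfunctions are $H_l\otimes\phi$, with $\phi$ an eigenvector of $\Sigma_l$. A special score $U_j$ is thus a centered Gaussian variable of variance at most one, plus a term $\varsigma z_j(b,c)$ on cell $(b,c)$. By Lemma 5.3,

$$|z_j(b,c)|\le K^7\{n/(kN)\}^{1/2}=K^{-1}(n/M)^{1/2}.$$

The other scores are standard normal. Since $k/n\le(M/n)^{q/2}$, condition (B2) holds for large $L$. By (5.9), $\|Y'\|_r\le\|Y\|_r\le1$ for large $n$.

For nonspecial $j$ we have $f_j=0$. For special $j$,

$$f_j=\frac An\sum_{b:\,i_b\ge1}\omega_b\,a_{i_b}\,z_j(b,\pi_b^{-1}(i_b)).$$

The $z_j$ do not depend on the signs $\omega_b$. By Hoeffding's inequality, with prior probability at least $1-2ne^{-K^2/2}$, every special $j$ satisfies

$$|f_j|\le A\{k/(nM)\}^{1/2}=K^{-28}M^{-s-1/2}\le j^{-s-1/2}.$$

The last inequality uses $j\le K^{28}M$ and $s\le1/2$. The coefficients of $Y'$ are $(A'/A)f_j$, so they satisfy the corresponding bound with $s'$. Both priors therefore give $\mathcal P^\circ(s,s')$ probability $1-o(1)$.

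*Step 5: the marginal laws.* For every observation reveal $\xi$, $\varsigma$, the group, the cell and $\zeta$. The data are a fixed function of these quantities. The joint law of the $\xi$'s, the $\varsigma$'s and the group memberships does not depend on the parameters. Given them, the records of cells and signs $\zeta$ in different groups are independent under either prior. The probability that some group has more than $K$ observations is at most $k/(K+1)!=o(1)$.

Fix a group with $t\le K$ observations, and a record in which $t_c$ of them fall in cell $c$. Put

$$\Lambda_c=\frac12\sum_{\omega=\pm1}\ \prod_{\text{observations in }c}(1+\omega\zeta)-1 .$$

Note that $\Lambda_c=0$ if $t_c\le1$. Given the label $i$, the record has probability

$$2^{-t}\,\mathbb E_\pi\Big[\prod_ca_{\pi(c)}^{t_c}\Big\{1+\sum_c\Lambda_c1\{\pi(c)=i\}\Big\}\Big].$$

For $i\ge1$, this differs from its value at $i=0$ by

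$$\frac{2^{-t}}K\sum_{c:\,t_c\ge2}\Lambda_c\,a_i^{t_c}\ \mathbb E_\pi\Big[\prod_{c'\ne c}a_{\pi(c')}^{t_{c'}}\ \Big|\ \pi(c)=i\Big].$$

The conditional expectation is a fixed symmetric polynomial of degree $t-t_c$ in the numbers $a_j$ with $1\le j\le K$ and $j\ne i$. Express it through their power sums, which equal $\sum_ja_j^l-a_i^l$. This shows that it is a polynomial in $a_i$ of degree at most $t-t_c$, with coefficients that do not depend on $i$.

For all $0\le i\le K$, the probability of the record is thus a fixed linear combination of $1,a_i^2,\dots,a_i^K$. By (5.11), its average is the same under both priors. The two marginal laws of the sample are therefore at total variation distance $o(1)$. Together with Steps 3 and 4, this proves (3.3). □

The remaining lemma spreads each cell over many eigenvectors while keeping the eigenvalues apart. It is a finite version of Friedrichs' model [4], in which an eigenvalue dissolves in a surrounding continuum.

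**Lemma 5.3.** *Let $K$ be sufficiently large, $K^{10}\le N\le e^K$ and $k\ge1$. There exist $y\in\mathbb R^N$ and positive definite $N\times N$ matrices $T_1,\dots,T_k$ with the following properties. Put $x_i=(e_i,y)\in\mathbb R^{K+N}$ and*

$$\Sigma_l=\sum_{i=1}^Ka_ix_ix_i^T+(0\oplus T_l).$$

*(i) The $k(K+N)$ eigenvalues of $\Sigma_1,\dots,\Sigma_k$ lie in $[K^{-4},3]$ and are pairwise at least $K^{-6}/(kN)$ apart.*

*(ii) Every unit eigenvector $\phi$ of any $\Sigma_l$ satisfies $|\langle x_i,\phi\rangle|\le K^5N^{-1/2}$ for all $i$.*

**Proof.** In this proof $C$ is an absolute constant. Put $\Delta=2/N$, $\gamma=(4KN)^{-1/2}$ and $y=\gamma(1,\dots,1)$. For $0\le\tau\le\Delta$, let

$$t_j=a_1/2+(j-1)\Delta+\tau,\qquad 1\le j\le N,$$

and let $\Sigma(\tau)$ be the matrix in the statement formed with $T(\tau)=\operatorname{diag}(t_j)$.

For $\phi=(u,v)\in\mathbb R^K\times\mathbb R^N$, write $z=\langle y,v\rangle$ and $g=\sum_ia_i(u_i+z)$. The coordinates of $(\Sigma(\tau)-\lambda)\phi$ are

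$$(a_i-\lambda)u_i+a_iz\quad(i\le K),\qquad (t_j-\lambda)v_j+\gamma g\quad(j\le N). \tag{5.12}$$

*Location.* Suppose that an eigenvalue $\lambda$ is farther than $\Delta$ from every $t_j$. Then $0\le\lambda\le a_1/2$ or $\lambda\ge2$. For an eigenvector, (5.12) gives $u_i+z=\lambda z/(\lambda-a_i)$, so $|g|\le2|z|$. It also gives

$$|z|\le\gamma^2|g|\sum_j|\lambda-t_j|^{-1}\le\gamma^2|g|(1+K)/\Delta\le|g|/4 .$$

Thus $z=g=0$, and then $\phi=0$, which is impossible. So every eigenvalue is within $\Delta$ of some $t_j$. In particular it lies in $[a_1/4,3]\subset[K^{-4},3]$.

*A bound on $u$.* Fix an eigenvalue $\lambda$. For any vector $\phi$, put $\varrho=|(\Sigma(\tau)-\lambda)\phi|$. The $a_i$ are at least $3a_1$ apart, so $|a_i-\lambda|\ge a_1$ for all but at most one $i$. For those $i$, (5.12) gives $|u_i|\le(|z|+\varrho)/a_1$.

The first $K$ coordinates in (5.12) sum to $g-\lambda\sum_iu_i$. Hence $|\sum_iu_i|\le4(|g|+K\varrho)/a_1$, which controls the remaining coordinate. Altogether,

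$$|u|\le6K^4(|z|+|g|+\varrho). \tag{5.13}$$

Let $t_{j_0}$ be a grid point nearest to $\lambda$. Then $|t_j-\lambda|\ge\Delta|j-j_0|/2$ for all $j$.

*Eigenvectors.* For a unit eigenvector, the equation with index $j_0$ gives $\gamma|g|\le\Delta$. The other equations then give $|v_j|\le2/|j-j_0|$ for $j\ne j_0$. Consequently $|g|+|z|\le C(K/N)^{1/2}$, and (5.13) yields $|u|\le CK^{9/2}N^{-1/2}$. As $\langle x_i,\phi\rangle=u_i+z$, this proves (ii) for every $\tau$. It also shows that $|v|^2\ge1/2$.

*Spacing.* Suppose that another eigenvalue of $\Sigma(\tau)$, counted with multiplicity, is at distance $\epsilon$ from $\lambda$. The span of two corresponding orthonormal eigenvectors contains a unit vector with $v_{j_0}=0$ and $\varrho\le\epsilon$. For this vector, (5.12) gives $\gamma|g|\le\epsilon$, and then

$$|v_j|\le\frac{4\epsilon}{\Delta|j-j_0|}\qquad(j\ne j_0).$$

So $|v|+|z|+|g|\le CN\epsilon$. By (5.13), $1\le|u|+|v|\le CK^4N\epsilon$. Hence $\epsilon\ge\epsilon_0:=K^{-5}/N$.

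The eigenvalues of $\Sigma(\tau)$ are therefore simple. Each is differentiable in $\tau$, with derivative $|v|^2\in[1/2,1]$. Take $T_l=T(l\epsilon_0/(2k))$. Each eigenvalue increases by at least $\epsilon_0/(4k)$ between consecutive values of $l$, and by at most $\epsilon_0/2$ in total. At $\tau=0$ the eigenvalues are at least $\epsilon_0$ apart. This proves (i). □

## References

[1] T.T. Cai, P. Hall, Prediction in functional linear regression, Annals of Statistics 34 (2006) 2159–2179.

[2] M.D. Cattaneo, M. Jansson, W.K. Newey, Inference in linear regression models with many covariates and heteroscedasticity, Journal of the American Statistical Association 113 (2018) 1350–1361.

[3] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, J. Robins, Double/debiased machine learning for treatment and structural parameters, Econometrics Journal 21 (2018) C1–C68.

[4] K.O. Friedrichs, On the perturbation of continuous spectra, Communications on Pure and Applied Mathematics 1 (1948) 361–406.

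[5] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Annals of Statistics 35 (2007) 70–91.

[6] H.O. Hartley, J.N.K. Rao, G. Kiefer, Variance estimation with one unit per stratum, Journal of the American Statistical Association 64 (1969) 841–851.

[7] N. Hilgert, A. Mas, N. Verzelen, Minimax adaptive tests for the functional linear model, Annals of Statistics 41 (2013) 838–869.

[8] D.A. Hirshberg, S. Wager, Augmented minimax linear estimation, Annals of Statistics 49 (2021) 3206–3227.

[9] P. Kline, R. Saggio, M. Sølvsten, Leave-out estimation of variance components, Econometrica 88 (2020) 1859–1898.

[10] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, 2018, arXiv:1805.01626.

[11] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999) 221–253.

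[12] L. Liu, R. Mukherjee, W.K. Newey, J.M. Robins, Semiparametric efficient empirical higher order influence function estimators, 2017, arXiv:1705.07577.

[13] J. Lu, Optimal linear functional estimation for proportionally high-dimensional linear models, 2026, arXiv:2610.06875.

[14] A.R. Lundborg, R.D. Shah, J. Peters, Conditional independence testing in Hilbert spaces with applications to functional data analysis, Journal of the Royal Statistical Society, Series B 84 (2022) 1821–1850.

[15] L. Mackey, M.I. Jordan, R.Y. Chen, B. Farrell, J.A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Annals of Probability 42 (2014) 906–945.

[16] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, 2018, arXiv:1801.09138.

[17] E. Parzen, An approach to time series analysis, Annals of Mathematical Statistics 32 (1961) 951–989.

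[18] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electronic Journal of Statistics 3 (2009) 1305–1321.

[20] H. Shin, T. Hsing, Linear prediction in functional data analysis, Stochastic Processes and their Applications 122 (2012) 3680–3700.

[21] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[22] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, Bernoulli 24 (2018) 3683–3710.

[23] Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Annals of Statistics 47 (2019) 857–883.
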